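\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{discussion}{Discussion}
\newtheorem*{condM}{Condition M}
\newcommand{\bX}{\mathsf{X}}
\newcommand{\bU}{\mathsf{U}}
\newcommand{\bY}{\mathsf{Y}}
\newcommand{\bZ}{\mathsf{Z}}
\newcommand{\bS}{\mathsf{S}}
\newcommand{\bC}{\mathsf{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\einf}{\epsilon_{\rm inf}}
\newcommand{\defn}{\stackrel{\rm def}{=}}

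\title{A Square-Root Law for the Memory-Inference Error Tradeoff in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory a finite-state controller needs in a partially observed Markov decision process (POMDP) that satisfies a minorization-majorization condition with constant $\epsilon_0$ over blocks of $m_0$ steps. Let $L$ be the logarithm of the number of action-observation blocks. Sliding windows, the standard memory under this condition, need $\epsilon^{-\Theta(L/\epsilon_0^2)}$ internal states in the worst case to reach inference error $\epsilon$. We show that $O(\epsilon^{-D})$ states suffice, for an explicit exponent $D\le \sqrt{L}/\epsilon_0+L$ and any number of hidden states. We then construct POMDPs in which every controller needs $\epsilon^{-\Omega(D)}$ states, both to reach inference error $\epsilon$ and to be $\epsilon$-optimal. Thus, when $L\le\epsilon_0^{-2}$, the optimal exponent is of the order of the square root of the sliding-window exponent. For the inference error, $D$ is asymptotically exact in two opposite regimes. The main tool is a trace version of the Birkhoff--Hopf inequality, which constrains all singular values of a positive kernel at once.
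\end{abstract}

\section{Introduction}

In a partially observed Markov decision process (POMDP), an optimal controller acts on the posterior distribution of the hidden state, called the belief. The belief can take infinitely many values, so practical controllers replace it with a finite internal state. Cayci, He and Srikant \cite{CHS} analyzed a natural actor-critic method for such controllers, and isolated the cost of this replacement in one term of their bound. This \emph{inference error} is the discounted total variation distance between the belief and the posterior associated with the internal state.

Their bound allows any internal state representation, and they estimate the inference error for one of them, the sliding window. Under a minorization-majorization condition with parameters $(\epsilon_0,m_0)$, and a persistence of excitation condition with parameter $\rho$, a window of length $n$ has inference error of order $(1-\rho^{2m_0-2}\epsilon_0^2)^{\lfloor n/m_0\rfloor}/(1-\gamma)$ \cite[Proposition 4.5]{CHS}. They also point out that a larger internal state space makes exploration harder. It is therefore natural to ask how small that space can be. In this paper, we find the optimal tradeoff between memory and inference error over all representations under the minorization-majorization condition.

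\subsection{Main Contributions}
Let $L=m_0\log(|\bY||\bU|)$, where $\bY$ and $\bU$ are the observation and action spaces, and let $D$ be the positive solution of
\begin{equation}\label{eq:D}
D=(\epsilon_0^{-2}-1)\big(e^{2L/D}-e^{L/D}\big).
\end{equation}
It satisfies $\sqrt{(\epsilon_0^{-2}-1)L}\le D\le \sqrt{L}/\epsilon_0+L$.

\smallskip
\textbullet~\textbf{A representation with exponent $D$.} In Theorem \ref{thm:upper}, we track the belief to accuracy $\eta$ along every history with at most $3e^{6L}(12\epsilon_0^{-5}/\eta)^D$ internal states. The bound does not involve the number of hidden states. The worst-case exponent of sliding windows is $\Theta(L/\epsilon_0^2)$.

\textbullet~\textbf{Matching lower bounds for all finite-state controllers.} In Theorem \ref{thm:lower}, we construct POMDPs in which no representation, deterministic or random, improves on $D$ by more than an absolute constant factor. This holds for the value as well as for the inference error. For the inference error, the leading constant is sharp in two regimes (Theorem \ref{thm:main}).

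\textbullet~\textbf{A trace inequality for positive kernels.} If a joint distribution is a product measure times a function with values in $[1,K]$, then its nontrivial singular values satisfy $\sum_j\sigma_j^2/(1-\sigma_j)\le K-1$ (Lemma \ref{lem:trace}). Consequently, a Bayes filter cannot forget slowly in many directions at once.

\subsection{Related Work}

\textbf{Sliding windows and filter stability:} Finite windows were related to filter stability in \cite{KY}, and have been used for planning and learning in \cite{CHS,GMR,JK}. Under two-sided mixing conditions, the best uniform rates come from Birkhoff's contraction theorem \cite{Birkhoff}. It was applied to filters in \cite{AZ,LO} and to window policies in \cite{DKY}. In our setting it removes the dependence on $\rho$ and gives the exponent $L/(2\epsilon_0^2)$. To our knowledge, $L/\epsilon_0^2$ was the best order known for this class among bounds free of $|\bX|$ and $\gamma$.

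\textbf{Belief quantization:} Hsu, Lee and Rong \cite{HLR} bound the cost of planning by the covering number of the reachable beliefs, and our representation uses a greedy packing of the same kind. Quantized belief models and approximate information states are analyzed in \cite{SYL,AIS}. A grid on the simplex has exponent $|\bX|-1$. What is new here is the bound on the covering number. Kutay, Eryilmaz and Shroff \cite{KES} give a recursive quantizer, an instance-dependent Fano bound on the value loss of finite memory, and an example in which a recursive statistic beats a window. Our results concern worst-case rates under mixing.

\textbf{Dimension and singular values:} Bounding a dimension through volume contraction goes back to \cite{DO,Falconer}. Jurgens and Crutchfield \cite{JC} study the dimension of the belief set of a given hidden Markov chain through its Lyapunov spectrum. Hopf's inequality \cite{Hopf,EN} bounds the second eigenvalue of a positive kernel. We need control of all singular values, uniformly over the model class, and we are not aware of an earlier form of Lemma \ref{lem:trace}.

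\subsection{Notation}
For a finite set $\bS$, $\Sigma(\bS)$ is the set of distributions on $\bS$, written as row vectors, and $\|p-p'\|_\TV=\frac12\|p-p'\|_1$. The all-ones column vector is $\one$. The singular values of an operator $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, padded with zeros. We write $Y_i^j=(Y_i,\ldots,Y_j)$. Logarithms are natural.

\section{POMDPs and Memory Complexity}

We use the model of \cite{CHS}. The sets $\bX,\bY,\bU$ are finite, with $|\bY|\ge2$. The hidden state evolves as $X_{k+1}\sim\mathcal P(\cdot|X_k,U_k)$, and the controller sees only $Y_k\sim\Phi(\cdot|X_k)$. For a reward $r:\bX\times\bU\to[0,1]$ and a discount factor $\gamma\in(0,1)$, a policy $\pi$ has value $\cV^\pi=\bE^\pi\sum_{k\ge0}\gamma^kr(X_k,U_k)$. We write $\cV^\star$ for the optimal value over all history-dependent policies when $X_0\sim\vartheta$.

\subsection{Bayes Filtering and the Mixing Condition}
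A \emph{letter} is a pair $(u,y)$, a \emph{word} is a sequence of letters, and a \emph{block} is a word of length $m_0$. There are $e^L$ blocks. Let $M_{(u,y)}(x,x')=\mathcal P(x'|x,u)\Phi(y|x')$, and let $M_w$ be the product of these matrices along a word $w$. The Bayes filter is
\[
F(b,w)=\frac{bM_w}{bM_w\one},\qquad b\in\Sigma(\bX),\quad bM_w\ne0 .
\]
For $\bar\mu\in\Sigma(\bU)$, let $\bar\mu(w)$ be the product of $\bar\mu(u)$ over the actions in $w$.

\begin{condM}[Minorization-majorization; Condition 2 in \cite{CHS}]
For given $\epsilon_0\in(0,1)$ and $m_0\geq 1$, there are $\bar\mu\in\Sigma(\bU)$ with full support and $\nu\in\Sigma(\bX\times(\bU\times\bY)^{m_0})$ such that, for all $x,x'\in\bX$ and all blocks $w$,
\[
\epsilon_0\,\nu(x',w)\le\bar\mu(w)M_w(x,x')\le\epsilon_0^{-1}\nu(x',w).
\]
\end{condM}

The condition says nothing about actions outside the support of $\bar\mu$, which is why we take the support to be full. Throughout, let
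\[
K\defn\epsilon_0^{-2},\qquad \tau\defn\frac{K-1}{K+1}.
\]
With $g_w(x')=\min_xM_w(x,x')$, Condition M gives the factorization
\begin{equation}\label{eq:ratio}
M_w(x,x')=G_w(x,x')\,g_w(x'),\qquad 1\le G_w\le K,
\end{equation}
for each block $w$. Hence, if $|w|\ge m_0$ and $M_w\ne0$, then no row of $M_w$ vanishes and $F(b,w)$ is defined for every $b$. Our upper bounds use only \eqref{eq:ratio}.

The right side of \eqref{eq:D} decreases from $\infty$ to $0$ as $D$ grows, so $D$ is well defined. Put $t=L/D$. From $t\le e^{2t}-e^t\le te^{2t}$ we get $De^{-t}\le\sqrt{(K-1)L}\le D$. Since $De^{-t}\ge D-L$,
\begin{equation}\label{eq:Dbounds}
\sqrt{(K-1)L}\le D\le\sqrt{(K-1)L}+L .
\end{equation}
For fixed $K$ and $L\to\infty$, the equation $t(e^{2t}-e^t)=L/(K-1)$ gives $D\sim2L/\log L$.

\subsection{Finite-State Controllers and Inference Error}
An \emph{internal state representation} is a finite set $\bZ$ with an update rule $Z_{k+1}\sim\varphi(\cdot|Z_k,Y_k,U_k)$. A \emph{finite-state controller} (FSC) draws $U_k$ from a distribution that depends only on $k$ and $I_k=(Y_k,Z_k)$. An \emph{initialization} is a joint law of $(X_0,I_0)$. A \emph{cold start} is the initialization with $X_0\sim\vartheta$ and $Z_0$ fixed. We write $\pi^*$ for an FSC of maximal value for a given representation and initialization.

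Let $b_k$ be the conditional law of $X_k$ given $H_k=(I_0,Y_1^k,U_0^{k-1})$, and let $b_0(\cdot,i)$ be the law of $X_0$ given $I_0=i$. The inference error of \cite[Theorem 4.4]{CHS} is
\[
\einf^\pi=\bE^\pi\Big[\sum_{k=0}^\infty\gamma^k\|b_k-b_0(\cdot,I_k)\|_\TV\Big].
\]
If $\bP(I_0=i)=0$, then $b_0(\cdot,i)$ may be chosen freely.

A \emph{sliding window} of length $n$ has $Z_k=(Y_{k-n}^{k-1},U_{k-n}^{k-1})$. As in \cite[Appendix B]{CHS}, it is initialized by running an exploratory policy for $n$ steps from $\vartheta$. In this case $b_0(\cdot,I_k)$ is the filter applied to the letters in the window, starting from $\vartheta$ conditioned on $Y_{k-n}$.

\subsection{Memory Exponents}
\begin{definition}[Memory complexity]
Fix a POMDP and $\epsilon>0$.
\begin{itemize}
\item $N_{\rm inf}(\epsilon)$ is the least $|\bZ|$ for which some representation, initialization and optimal FSC have $\einf^{\pi^*}\le\epsilon$.
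\item $N_{\rm win}(\epsilon)$ is the same minimum over sliding windows, for which $|\bZ|=(|\bY||\bU|)^n$.
\item $N_{\rm val}(\epsilon)$ is the least $|\bZ|$ for which some FSC has $\cV^\pi\ge\cV^\star-\epsilon$ from a cold start.
\end{itemize}
For fixed $\epsilon_0,m_0,\bY,\bU$, the corresponding \emph{memory exponents} are
\[
\cE_\bullet\defn\sup\ \limsup_{\epsilon\to0}\frac{\log N_\bullet(\epsilon)}{\log(1/\epsilon)},\qquad\bullet\in\{{\rm inf},{\rm win},{\rm val}\},
\]
where the supremum is over all $(\bX,\mathcal P,\Phi,r,\gamma,\vartheta)$ that satisfy Condition M.
\end{definition}

Thus $\cE_\bullet$ is the worst-case number of bits of memory needed per bit of accuracy.

\section{A Packing-Based Internal State Representation}

Algorithm \ref{alg} first builds a finite set $\bC$ of reachable beliefs. The controller then stores a \emph{summary} $J_k=(c,v)$, where $c\in\bC$ approximates an earlier belief and $v$ is the word seen since then.

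\begin{algorithm}[ht]
\caption{Packing-based internal state representation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the model and an accuracy $\eta\in(0,1)$. Set $\delta=\eta/(2K^2)$.
\STATE $\bC\leftarrow\{b^y:\bP(Y_0=y)>0\}$, where $b^y$ is the law of $X_0\sim\vartheta$ given $Y_0=y$.
\WHILE{there are $c\in\bC$ and a block $w$ with $M_w\ne0$ and $\min_{c'\in\bC}\|F(c,w)-c'\|_\TV>\delta$}
\STATE Add $F(c,w)$ to $\bC$.
\ENDWHILE
\STATE Let ${\rm next}(c,w)$ be a point of $\bC$ nearest to $F(c,w)$ (any point if $M_w=0$).
\STATE \textbf{Start:} $J_0=(b^{Y_0},\text{empty word})$.
\STATE \textbf{Update:} append $(U_{k-1},Y_k)$ to $v$. If $v$ now consists of two blocks $w,w'$, replace $(c,v)$ by $({\rm next}(c,w),w')$.
\STATE \textbf{Decoder:} $\beta(c,v)=F(c,v)$.
\end{algorithmic}
\end{algorithm}

The internal state is $Z_k=(J_{k-1},U_{k-1})$, with a special symbol for $Z_0$. Then $J_k$ is a function of $I_k$, and we also write $\beta(I_k)$ for $\beta(J_k)$. The size of $\bC$ is governed by the following inequality.

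\begin{lemma}[Trace inequality]\label{lem:trace}
Let $(X,X')$ take finitely many values, with joint law proportional to $f(x)G(x,x')g(x')$, where $f,g\ge0$ and $1\le G\le K$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the operator $\phi\mapsto\bE[\phi(X)|X']$ between the spaces of mean-zero functions of $X$ and of $X'$, with their $L^2$ norms. Then $\sigma_1<1$ and
\[
\sum_{j\ge1}\frac{\sigma_j^2}{1-\sigma_j}\le K-1 .
\]
\end{lemma}

The proof is in Appendix \ref{app:trace}. The bound is asymptotically sharp. If $f,g$ are uniform on $d$ points and $G=1+(K-1)\one\{x=x'\}$, then $d-1$ singular values equal $\sigma=(K-1)/(K-1+d)$. The sum is $(1-1/d)\sigma(K-1)$, which is $(1-o(1))K$ for $1\ll d\ll K$.

\begin{discussion}
We give the intuition behind the construction.

\textbf{Why a square root?} A window must be long enough for the slowest direction of the prior to be forgotten, and this can take about $K$ blocks. By Lemma \ref{lem:trace}, however, any $d\ll K$ directions are forgotten at an average rate of at least about $d/K$. A block therefore shrinks $d$-dimensional volumes by about $e^{-d^2/K}$ or more. There are only $e^L$ blocks, so the reachable beliefs cannot fill more than about $\sqrt{KL}$ dimensions.

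\textbf{Why keep a full block in the summary?} A single Bayes update can amplify a rounding error without bound. An update along at least one full block cannot, by \eqref{eq:ratio}.
\end{discussion}

\section{Tight Bounds on the Memory-Inference Error Tradeoff}

\subsection{Performance Bounds for the Packing-Based Representation}
A \emph{random warm-up} runs the system and the internal state from a cold start for $T$ steps under uniformly random actions, and then relabels time $T$ as time $0$. Here $T$ is independent of the system, with $\bP(T=t)=2^{-t-1}$ for $t\geq 0$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Condition M, Algorithm \ref{alg} terminates with
\[
|\bZ|\le \bar N(\eta)\defn 3e^{6L}\Big(\frac{12}{\epsilon_0^5\,\eta}\Big)^{D},
\]
and the following statements hold.
\begin{enumerate}
\item[(i)] From a cold start, $\|b_k-\beta(I_k)\|_\TV\le\eta$ almost surely, for every $k$ and every policy.
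\item[(ii)] After a random warm-up, $\einf^\pi\le2\eta/(1-\gamma)$ for every policy $\pi$.
\item[(iii)] From a cold start, some deterministic FSC has $\cV^\star-\cV^\pi\le2\eta/(1-\gamma)^2$. It is obtained by solving an MDP with at most $|\bZ|$ states, which can be built in $\mathsf{poly}(|\bX|,\bar N(\eta))$ arithmetic operations.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\begin{discussion}
Part (ii) bounds the inference term of \cite[Theorem 4.4]{CHS} with no assumption on $\pi^*$. It does not control the other terms of that theorem, and, unlike a window, the representation is built from the model. Part (i) shows that the set of reachable beliefs has upper box dimension at most $D$, however large $\bX$ is. Part (iii) reduces $\epsilon$-optimal planning to an MDP with $O(\epsilon^{-D})$ states.
\end{discussion}

\subsection{Lower Bounds for Arbitrary Finite-State Controllers}

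\begin{theorem}[Lower bound]\label{thm:lower}
Let $|\bU|\ge3$ and $\gamma\in(0,1)$. Suppose that the integers $d,q,\ell\ge2$ satisfy
\begin{equation}\label{eq:param}
q\ell\le|\bY|,\qquad \mu\defn\frac{d\log\ell}{\log q}>1,\qquad d+2<(K-1)\big(q^{m_0/d}-1\big),
\end{equation}
and put $\chi=d\log(1/\gamma)/\log q$. There are a POMDP with $q\ell(d+2)$ hidden states that satisfies Condition M, and a constant $c_1>0$, such that the following hold for every $N$ and every representation with $|\bZ|=N$.
\begin{enumerate}
\item[(i)] For every initialization and every optimal FSC, $\einf^{\pi^*}\ge c_1N^{-(1+\chi)/d}$.
\item[(ii)] From a cold start, every FSC has $\cV^\star-\cV^\pi\ge c_1N^{-\frac{\mu}{\mu-1}\cdot\frac{2+\chi}{d}}$.
\end{enumerate}
\end{theorem}

In this POMDP, the belief consists of $d$ registers and a threshold. The registers take turns receiving a new leading digit, and the controller must bet on whether the current register exceeds the threshold. A horizon $1/(1-\gamma)$ of order $1+d/\log q$ already gives $\chi\le1$. For large observation spaces, a second example gives a better constant.

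\begin{proposition}[Large observation spaces]\label{prop:had}
For $m_0=1$ and any $\epsilon_0$, $\bY$ and $\bU$,
\[
\cE_{\rm inf}\ge\frac{2\log|\bY|}{\log\big(64(1-\epsilon_0)^{-2}\log|\bY|\big)} .
\]
\end{proposition}

Both results are proved in Appendix \ref{app:lower}.

\subsection{Sliding Windows and the Square-Root Law}
The first part of the next result is a standard consequence of Birkhoff's theorem \cite{LO,DKY}. The second part shows that the order $\epsilon_0^2$ in \cite[Proposition 4.5]{CHS} cannot be improved for windows.

\begin{proposition}[Sliding windows]\label{prop:win}
Under Condition M, a window of length $n\ge m_0$ has $\einf^\pi\le2K\tau^{\lfloor n/m_0\rfloor-1}/(1-\gamma)$ for every $\pi$. If $\epsilon_0\le1/4$, $|\bY|\ge4$ and $|\bU|\ge3$, then for each $\gamma$ there are a POMDP satisfying Condition M and a constant $c_2>0$ such that, for every $n\geq 1$,
\[
\einf^{\pi^*}\ge c_2\,\gamma^n(1-3\epsilon_0^2)^{n/m_0}.
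\]
\end{proposition}

Combining these bounds gives our main result.

\begin{theorem}[Square-root law]\label{thm:main}
Let $\epsilon_0\le1/4$, $m_0\ge1$, $|\bY|\ge4$ and $3\le|\bU|\le|\bY|$. Then
\[
\frac{D}{18}\le\cE_{\rm inf}\le D,\qquad \frac{D}{72}\le\cE_{\rm val}\le D,\qquad \frac{L}{4\epsilon_0^2}\le\cE_{\rm win}\le\frac{L}{2\epsilon_0^2}.
\]
In particular, $\cE_{\rm inf}$ and $\cE_{\rm val}$ are $\Theta(\sqrt{\cE_{\rm win}})$ whenever $L\le\epsilon_0^{-2}$. Moreover, fix $\bU$ and let $|\bY|\to\infty$.
\begin{enumerate}
\item[(a)] If $L\epsilon_0^2\to0$, then $\cE_{\rm inf}\sim D\sim\sqrt L/\epsilon_0$ and $\cE_{\rm val}\ge(\frac12-o(1))D$.
\item[(b)] If $m_0=1$ and $\epsilon_0$ is fixed, then $\cE_{\rm inf}\sim D\sim2\log|\bY|/\log\log|\bY|$.
\end{enumerate}
\end{theorem}

Proposition \ref{prop:win} and Theorem \ref{thm:main} are proved in Appendix \ref{app:main}.

\begin{discussion}
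We comment on the size of the gap and on the hypotheses.

\textbullet~\emph{Size of the gap.} For $\epsilon_0=0.01$, $m_0=1$, $|\bY|=4$ and $|\bU|=3$, windows need more than $6000$ bits per bit of accuracy in the worst case. Algorithm \ref{alg} needs at most $161$.

\textbullet~\emph{Normalization of $\nu$.} The examples in Theorem \ref{thm:lower} and Proposition \ref{prop:win} contain a reset action that is never optimal. Its purpose is to let $\nu$ be a probability measure. If $\nu$ may be any finite measure, as in \cite{LO}, the reset can be removed and the hidden chain is uncontrolled. We do not claim the window lower bound for uncontrolled chains with a normalized $\nu$.

\textbullet~\emph{Persistence of excitation.} Condition 1 in \cite{CHS} also requires $\rho\bar\mu\le\pi^*(\cdot|i)\le\bar\mu/\rho$. Our exponents are defined without it, and we do not determine them for a prescribed $\rho$. However, adding this condition does not allow a better order in $\epsilon_0$. For every $\rho$, Remark \ref{rem:noreset} gives examples that satisfy both conditions and have inference exponent $\Omega(1/\epsilon_0)$, which matches $D$ for fixed $L$. The example in Proposition \ref{prop:had} also satisfies both conditions for every $\rho$.
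\end{discussion}

\section{Conclusion}
We characterized the worst-case memory complexity of POMDPs under the minorization-majorization condition, up to absolute constants in the exponent. The cost of a sliding window is set by the slowest rate of forgetting, while the optimal cost is set by the rate at which the filter contracts volumes. When mixing is slow, the optimal exponent is the square root of the window exponent. Two questions remain open: the leading constant of $\cE_{\rm val}$, and whether a representation of optimal size can be learned efficiently without the model.

\appendix

\section{The Trace Inequality: Proof of Lemma \ref{lem:trace}}\label{app:trace}

Discard the points where $f$ or $g$ vanishes, and rescale so that $\sum f=\sum g=1$. Define
\[
a(x)=\sum_{x'}G(x,x')g(x'),\qquad a'(x')=\sum_xf(x)G(x,x').
\]
The marginals of $X$ and $X'$ are proportional to $fa$ and $ga'$, with the same normalizing constant as the joint law. Consider the matrices
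\[
A(x,x')=\sqrt{\frac{f(x)g(x')}{a(x)a'(x')}}\;G(x,x'),\qquad B(x,x')=\sqrt{\frac{f(x)g(x')}{a(x)a'(x')}}\;\big(G(x,x')-1\big).
\]
The matrix $A$ represents conditional expectation on the full $L^2$ spaces in orthonormal bases, so its singular values are $1,\sigma_1,\sigma_2,\ldots$. Since $A-B$ has rank one, Weyl's inequality \cite[Theorem 3.3.16]{HJ} gives $\sigma_j=s_{j+1}(A)\le s_j(B)$. It thus suffices to prove the claim for the numbers $s_j=s_j(B)$.

Let $B=\sum_js_j\phi_j\psi_j^\top$ be a singular value decomposition. Since $G\ge1$, the inequality of arithmetic and geometric means gives
\begin{align*}
s_j=\phi_j^\top B\psi_j&\le\frac12\sum_{x,x'}\big(G(x,x')-1\big)\Big(\frac{g(x')\phi_j(x)^2}{a(x)}+\frac{f(x)\psi_j(x')^2}{a'(x')}\Big)\\
&=1-\frac12\Big(\sum_x\frac{\phi_j(x)^2}{a(x)}+\sum_{x'}\frac{\psi_j(x')^2}{a'(x')}\Big).
\end{align*}
In particular, $s_j<1$. The weights $\phi_j(x)^2/2$ and $\psi_j(x')^2/2$ sum to one, and a harmonic mean is at most the arithmetic mean. Hence
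\begin{equation}\label{eq:hm}
\frac1{1-s_j}\le\frac12\Big(\sum_xa(x)\phi_j(x)^2+\sum_{x'}a'(x')\psi_j(x')^2\Big).
\end{equation}
Next, $\sum_js_j^2\phi_j(x)^2=\sum_{x'}B(x,x')^2$. Using $G\le K$,
\[
\sum_js_j^2\sum_xa(x)\phi_j(x)^2=\sum_{x,x'}\frac{f(x)g(x')(G(x,x')-1)^2}{a'(x')}\le(K-1)\sum_{x'}g(x')\frac{a'(x')-1}{a'(x')}\le K-1 .
\]
By symmetry, the same bound holds for $a'$ and $\psi_j$. Multiplying \eqref{eq:hm} by $s_j^2$ and summing over $j$ completes the proof. \qed

\section{Analysis of Algorithm \ref{alg}: Proof of Theorem \ref{thm:upper}}\label{app:upper}

In the remaining appendices we write $m=m_0$.

\subsection{Volume Contraction and Covering}
Define
\[
s=e^{-L/D},\qquad \kappa=\log\frac1s+\frac{1-s}{2-s}.
\]
Equation \eqref{eq:D} says that $Ds^2/(1-s)=K-1$. Since $1-s\le\log(1/s)$, we also have
\begin{equation}\label{eq:kappa}
L\le\kappa D\le2L .
\end{equation}

\begin{lemma}[Volume contraction]\label{lem:vol}
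In the setting of Lemma \ref{lem:trace}, $\prod_{j\le d}\sigma_j\le e^{\kappa D-L-\kappa d}$ for every integer $d\ge0$.
\end{lemma}

\begin{proof}
The case $d=0$ follows from \eqref{eq:kappa}, and the case $\sigma_d=0$ is trivial. The function $\Psi(t)=e^{2t}/(1-e^t)=\sum_{k\ge2}e^{kt}$ is convex on $t<0$. At $t_0=\log s$ we have $D\Psi(t_0)=K-1$ and $\Psi(t_0)/\Psi'(t_0)=(1-s)/(2-s)$. Lemma \ref{lem:trace} and the tangent line at $t_0$ give
\[
D\Psi(t_0)\ge\sum_{j\le d}\Psi(\log\sigma_j)\ge d\Psi(t_0)+\Psi'(t_0)\Big(\sum_{j\le d}\log\sigma_j-dt_0\Big).
\]
Therefore $\sum_{j\le d}\log\sigma_j\le d\log s+(D-d)\frac{1-s}{2-s}=\kappa D-L-\kappa d$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
For $n\ge1$, the set
\[
\mathcal B_n=\{F(b,w):b\in\Sigma(\bX),\ |w|=(n+1)m,\ M_w\ne0\}
\]
is a union of at most $e^{L+n\kappa D}$ sets of total variation diameter at most $6\sqrt K\,e^{-n\kappa}$.
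\end{lemma}

\begin{proof}
Fix $w=w_0w_1\cdots w_n$, split into blocks, with $M_w\ne0$. We place all the beliefs $F(b,w)$ in one ellipsoid, and then cover it.

\textbf{Step 1: The ellipsoid.} As is standard in filter stability \cite[Appendix D]{CHS}, we condition the hidden chain on the whole word. Let $(\xi_0,\ldots,\xi_n)$ have law proportional to
\[
g_{w_0}(x_0)\prod_{j=1}^nM_{w_j}(x_{j-1},x_j).
\]
This is a Markov chain, and it does not depend on $b$. By \eqref{eq:ratio}, the law of $(\xi_{j-1},\xi_j)$ has the form $f(x)G_{w_j}(x,x')g(x')$. Thus Lemma \ref{lem:vol} applies to each operator $T_j\phi=\bE[\phi(\xi_{j-1})|\xi_j]$ on mean-zero functions. Let $T=T_n\cdots T_1$. Horn's inequality $\prod_{j\le d}s_j(AB)\le\prod_{j\le d}s_j(A)s_j(B)$ \cite[Theorem 3.3.4]{HJ} yields
\begin{equation}\label{eq:horn}
\prod_{j\le d}s_j(T)\le e^{n(\kappa D-L-\kappa d)},\qquad d\ge0 .
\end{equation}
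For a prior $b$, we have $bM_{w_0}=h\,g_{w_0}$ pointwise, where $h=bG_{w_0}$ takes values in $[1,K]$. Let $\bar h=h/\bE h(\xi_0)-1$, and let $p$ be the law of $\xi_n$. By the Markov property,
\[
F(b,w)(x)=\frac{\bE[h(\xi_0)\one\{\xi_n=x\}]}{\bE h(\xi_0)}=p(x)\big(1+(T\bar h)(x)\big).
\]
Also, $\bE\bar h(\xi_0)^2\le\bE h(\xi_0)^2/(\bE h(\xi_0))^2\le K$. Hence $T\bar h$ lies in a fixed ellipsoid $\mathsf E\subset L^2(p)$ with semi-axes $\sqrt K\,s_j(T)$. The total variation distance between two of these beliefs is at most half the $L^2(p)$ distance between the corresponding points of $\mathsf E$.

\textbf{Step 2: The cover.} Let $\varrho=2\sqrt K\,e^{-n\kappa}$. Let $d$ be the number of semi-axes longer than $\varrho$, and let $\mathsf E_d$ be the projection of $\mathsf E$ onto their span. Every point of $\mathsf E$ is within $\varrho$ of its projection, and $\mathsf E_d$ contains the centered $d$-dimensional ball of radius $\varrho$. Take a maximal $2\varrho$-separated subset of $\mathsf E_d$. The open balls of radius $\varrho$ around its points are disjoint and lie in $2\mathsf E_d$. Comparing volumes and using \eqref{eq:horn}, the number of points is at most
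\[
\prod_{j\le d}\frac{2\sqrt K\,s_j(T)}{\varrho}=e^{n\kappa d}\prod_{j\le d}s_j(T)\le e^{n(\kappa D-L)} .
\]
The balls of radius $3\varrho$ around these points cover $\mathsf E$. Each corresponds to a set of beliefs of total variation diameter at most $3\varrho$. Taking the union over the at most $e^{(n+1)L}$ words proves the lemma.
\end{proof}

\subsection{Propagation of Rounding Errors}
For nonnegative vectors with a common support, the Hilbert distance is $\log\max(p/p')-\log\min(p/p')$, with the extrema taken over that support. Multiplication by a nonnegative matrix does not increase it, and on probability vectors it dominates the total variation distance. Birkhoff's theorem \cite{Birkhoff,EN} states that a positive matrix $M$ whose cross ratios $M_{ik}M_{jl}/(M_{il}M_{jk})$ are at most $K^2$ contracts it by the factor $\tau$.

\begin{lemma}[Forgetting]\label{lem:forget}
If $j\ge1$, $|w|\ge jm$ and $M_w\ne0$, then for all $b,b'\in\Sigma(\bX)$,
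\[
\|F(b,w)-F(b',w)\|_\TV\le2K\tau^{j-1}\|b-b'\|_\TV .
\]
\end{lemma}

\begin{proof}
Let $w_1$ be the first block of $w$. The entries of $bG_{w_1}$ and $b'G_{w_1}$ are at least $1$, and they differ by at most $(K-1)\|b-b'\|_\TV$. So $bM_{w_1}$ and $b'M_{w_1}$ have the same support, and their Hilbert distance is at most $2K\|b-b'\|_\TV$. By \eqref{eq:ratio}, Birkhoff's theorem applies to each of the next $j-1$ blocks once its zero columns are deleted. The remaining letters do not increase the distance.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Size.} Let $n=\lceil\kappa^{-1}\log(6\sqrt K/\delta)\rceil$. Every element of $\bC$ has the form $F(b^y,w)$, where $w$ consists of $j\ge0$ blocks. At most $|\bY|\sum_{j\le n}e^{jL}\le2e^{(n+1)L}$ elements have such a form with $j\le n$. The other elements lie in $\mathcal B_n$ and are pairwise more than $\delta$ apart, so each set in Lemma \ref{lem:cover} contains at most one of them. Hence the loop terminates, and by \eqref{eq:kappa},
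\[
|\bC|\le3e^{L+n\kappa D}\le3e^{3L}\big(6\sqrt K/\delta\big)^D=3e^{3L}\big(12\epsilon_0^{-5}/\eta\big)^D .
\]
There are at most $e^{2L}-1$ words of length less than $2m$. Thus $|\bZ|\le1+|\bU||\bC|(e^{2L}-1)\le e^{3L}|\bC|$.

\textbf{Part (i).} For $k<2m$, no rounding has occurred and $\beta(I_k)=b_k$. For $k\ge2m$, let $j=\lfloor k/m\rfloor-1$. Let $w_1,w_2,\ldots$ be the observed blocks, and let $v_i$ be the word observed from time $im$ to time $k$. Put $c_0=b^{Y_0}$ and $c_i={\rm next}(c_{i-1},w_i)$. Then $b_k=F(c_0,v_0)$ and $\beta(I_k)=F(c_j,v_j)$. We have $F(c_{i-1},v_{i-1})=F(F(c_{i-1},w_i),v_i)$ and $|v_i|\ge(j-i+1)m$. By Lemma \ref{lem:forget},
\[
\|b_k-\beta(I_k)\|_\TV\le\sum_{i=1}^j2K\tau^{j-i}\|F(c_{i-1},w_i)-c_i\|_\TV\le K(K+1)\delta\le\eta .
\]

\textbf{Part (ii).} Every value of $I_k$ that can occur under some policy has positive probability at the end of the warm-up. Hence $b_0(\cdot,I_k)$ is a genuine conditional law. By the tower property, both $b_k$ and $b_0(\cdot,I_k)$ are averages of cold-start beliefs over histories that lead to the value $I_k$. By (i) and convexity, both are within $\eta$ of $\beta(I_k)$. Summing over $k$ gives (ii).

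\textbf{Part (iii).} We use the approximate information state argument of \cite{AIS}. Consider the MDP whose states are the summaries $J=(c,v)$ with $cM_v\ne0$. Under action $u$, the reward is $\sum_x\beta(J)(x)r(x,u)$, the observation $y$ is drawn with probability $\beta(J)M_{(u,y)}\one$, and the summary moves to its update $J^{u,y}$. By \eqref{eq:ratio}, the updated summary is again a state of the MDP, and so is every summary that occurs in the true system. The set $\bC$ and this MDP are computed with polynomially many filter updates and distance evaluations.

Let $\widehat\cV$ and $\widehat\cQ$ be the optimal value functions of the MDP, and set $\widehat\cV=0$ on all other summaries. The function
\[
x\mapsto r(x,u)+\gamma\sum_y(M_{(u,y)}\one)(x)\,\widehat\cV(J^{u,y})
\]
takes values in $[0,1/(1-\gamma)]$. Comparing its means under $b_k$ and $\beta(J_k)$, we get from (i) that
\[
\big|\bE[r(X_k,U_k)+\gamma\widehat\cV(J_{k+1})\,|\,H_k,U_k]-\widehat\cQ(J_k,U_k)\big|\le\frac{\eta}{1-\gamma}.
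\]
By telescoping, every policy $\pi$ satisfies
\[
\Big|\cV^\pi-\bE\widehat\cV(J_0)-\sum_{k\ge0}\gamma^k\,\bE^\pi\big[\widehat\cQ(J_k,U_k)-\widehat\cV(J_k)\big]\Big|\le\frac{\eta}{(1-\gamma)^2}.
\]
The sum is nonpositive for every policy, and it vanishes for the FSC that is greedy for $\widehat\cQ$. This proves (iii). \qed

\section{Lower Bounds: Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:had}}\label{app:lower}

\subsection{A Counting Lemma}

\begin{lemma}\label{lem:count}
Fix a representation, an initialization, an FSC $\pi$ and a time $k$. Let $W$ be a function of $Y_1^k$ that, given $I_0$, is uniform on a set of size at least $2|\bY||\bZ|$. Suppose that any two histories of positive probability with the same $I_0$ and different $W$ have beliefs $b_k$ at total variation distance at least $\Delta$. Then $\einf^\pi\ge\gamma^k\Delta/4$.
\end{lemma}

\begin{proof}
Condition on $I_0$. For each $i\in\bY\times\bZ$, all histories with $\|b_k-b_0(\cdot,i)\|_\TV<\Delta/2$ have the same $W$. So the event $\{\|b_k-b_0(\cdot,I_k)\|_\TV<\Delta/2\}$ confines $W$ to at most $|\bY||\bZ|$ values. Its probability is therefore at most $1/2$.
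\end{proof}

\subsection{The Register Model}\label{app:model}
The parameters are integers $d\ge1$ and $q,\ell\ge2$ with $q\ell\le|\bY|$, and reals $\lambda\in[1/\ell,1)$ and $\theta\in(0,1)$.

\textbf{States and observations.} The hidden state is $X_k=(A_k,B_k,S_k)$, where
\[
A_k\in\{0,\ldots,q-1\},\qquad B_k\in\{0,\ldots,\ell-1\},\qquad S_k\in\bS=\{0,\ldots,d-1\}\cup\{+,-\}.
\]
The observation is $Y_k=(A_k,B_k)$, and any other symbols of $\bY$ are unused. The law $\vartheta$ is uniform.

\textbf{Transitions.} Under every action, $Y_{k+1}$ is uniform and independent of the past. Two actions, $+1$ and $-1$, are \emph{bets}. All other actions are \emph{resets}, after which $S_{k+1}$ is uniform and independent of $Y_{k+1}$ and the past. After a bet, $S_{k+1}\sim P_{Y_{k+1}}(S_k,\cdot)$, where
\[
P_y=\lambda R+(1-\lambda)\one\omega_y .
\]
The doubly stochastic matrix $R$ sends $i$ to $i+1 \bmod d$. On $\{+,-\}$, it keeps the sign with probability $\frac12(1+\frac1{\lambda\ell})$ and flips it otherwise. Let $\mathbf u$ be uniform on $\bS$, let $e_s$ be the point mass at $s$, and put $\alpha=(1-\lambda^d)/(q-1)$. Then
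\[
\omega_{(a,b)}=\mathbf u+\frac{\theta}{d+2}\Big[\alpha a\Big(e_0-\frac{e_++e_-}2\Big)+\frac b\ell\cdot\frac{e_+-e_-}2\Big].
\]
This is a probability vector whose entries are at least $(1-\theta)/(d+2)$.

\textbf{Rewards.} A reset has reward $0$. With $r_0=(1-\gamma)/10$, a bet $u$ has reward
\[
\frac12+u\,r_0\Big(\one\{S_k=0\}-\frac1{d+2}-\one\{S_k=+\}+\one\{S_k=-\}\Big)\in\Big[\frac12-2r_0,\ \frac12+2r_0\Big].
\]

\begin{lemma}\label{lem:cond}
If $d+2<(K-1)(\lambda^{-m}-1)$, then the model satisfies Condition M for all small $\theta$.
\end{lemma}

\begin{proof}
Suppose that the block $w$ contains only bets, with observations $y_1,\ldots,y_m$. If one of them is an unused symbol, then $M_w=0$. Otherwise $M_w((y,s),(y',s'))$ is $(q\ell)^{-m}\one\{y'=y_m\}$ times the $(s,s')$ entry of
\begin{equation}\label{eq:prod}
P_{y_1}\cdots P_{y_m}=\lambda^mR^m+(1-\lambda)\sum_{j=1}^m\lambda^{m-j}\,\one\omega_{y_j}R^{m-j}.
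\end{equation}
The first term has entries in $[0,\lambda^m]$. The second has identical rows, with entries at least $(1-\lambda^m)(1-\theta)/(d+2)$. So two entries in a column have ratio at most
\[
1+\frac{d+2}{(1-\theta)(\lambda^{-m}-1)},
\]
which is at most $K$ for small $\theta$. Thus \eqref{eq:ratio} holds for $w$. If $w$ contains a reset, then $M_w$ has identical rows.

Choose $\bar\mu$ with full support such that $m$ independent draws are all bets with a small probability $p$. On blocks without a reset, put $\nu(x',w)=\bar\mu(w)g_w(x')/\epsilon_0$. By \eqref{eq:ratio}, the required inequalities hold on these blocks, and their total $\nu$-mass is some $p'\le p/\epsilon_0$. On the other blocks, put $\nu(x',w)=\frac{1-p'}{1-p}\,\bar\mu(w)g_w(x')$. Then $\nu$ has total mass one, and $\frac{1-p'}{1-p}\in[\epsilon_0,1/\epsilon_0]$ for small $p$.
\end{proof}

\begin{lemma}\label{lem:noreset}
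For any representation and initialization, replacing the resets of an FSC by the bet $+1$ does not decrease its value. It strictly increases the value if a reset occurs with positive probability.
\end{lemma}

\begin{proof}
Couple the two controllers until the time $t$ of the first reset. From then on, the modified controller gains at least
\[
\gamma^t\,\frac{(\frac12-2r_0)-\gamma(\frac12+2r_0)}{1-\gamma}\ge\gamma^t\Big(\frac12-\frac{4r_0}{1-\gamma}\Big)=\frac{\gamma^t}{10}.\qedhere
\]
\end{proof}

We may therefore restrict attention to FSCs that never reset. Let $p_k$ be the marginal of $b_k$ on $\bS$. Since $Y_k$ is independent of the past, $p_k=p_{k-1}P_{Y_k}$. Define $c=(1-\lambda)\theta/(d+2)$ and
\[
v_k(i)=\alpha\sum_{\substack{0\le j<k\\ j\equiv i\ ({\rm mod}\ d)}}\lambda^jA_{k-j},\qquad \zeta_k=\sum_{0\le j<k}\ell^{-j-1}B_{k-j}.
\]
These are the registers and the threshold, and they lie in $[0,1)$. The matrix $R$ fixes $\mathbf u$ and $e_++e_-$, and $\lambda(e_+-e_-)R=(e_+-e_-)/\ell$. Unrolling the recursion gives
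\begin{equation}\label{eq:reg}
p_k(i)=\frac1{d+2}+\lambda^k\big((p_0-\mathbf u)R^k\big)(i)+c\,v_k(i),\qquad 0\le i<d .
\end{equation}
From a cold start, $p_0=\mathbf u$ and also $p_k(+)-p_k(-)=c\,\zeta_k$. In that case,
\begin{equation}\label{eq:rew}
\bE[r(X_k,U_k)\,|\,H_k,U_k]=\tfrac12+r_0c\,U_k\Xi_k,\qquad \Xi_k\defn v_k(0)-\zeta_k .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}
Take $\lambda=q^{-1/d}$, so that $\alpha=1/q$. By \eqref{eq:param}, $\lambda>1/\ell$ and Lemma \ref{lem:cond} applies. Let $n$ be the least integer with $q^{nd}\ge2|\bY|N$, and let $t=nd$. Then
\begin{equation}\label{eq:n}
q^{-n}\ge q^{-1}(2|\bY|N)^{-1/d},\qquad \gamma^d=q^{-\chi}.
\end{equation}
We have $v_t(i)=\lambda^iW(i)$, where
\[
W(i)=\sum_{0\le j<n}q^{-j-1}A_{t-i-jd},\qquad 0\le i<d .
\]
The vector $W$ is independent of $I_0$, and it is uniform on a grid of $q^{nd}$ points with spacing $q^{-n}$.

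\textbf{Part (i).} By Lemma \ref{lem:noreset}, $\pi^*$ never resets. By \eqref{eq:reg}, histories with the same $I_0$ and different $W$ have beliefs at distance at least $cq^{-n-1}$. Lemma \ref{lem:count} gives $\einf^{\pi^*}\ge\gamma^{nd}cq^{-n-1}/4$, and (i) follows from \eqref{eq:n}.

\textbf{Part (ii).} Let $\pi$ be an FSC that never resets. We compare it with the policy that bets the sign of $\Xi_k$. By \eqref{eq:rew}, that policy does at least as well at every step. Hence, for any fixed $k$,
\begin{equation}\label{eq:regret}
\cV^\star-\cV^\pi\ge2r_0c\,\gamma^k\,\bE\big[|\Xi_k|\one\{U_k\Xi_k<0\}\big].
\end{equation}

\emph{Step 1: A register that the memory has lost.} Draw $I_t$. Given $I_t$, draw two conditionally independent copies of $Y_0^t$, with register vectors $W$ and $\widetilde W$. Then
\[
\bP(W=\widetilde W)=\sum_{\iota}\sum_{\mathsf w}\frac{\bP(W=\mathsf w,I_t=\iota)^2}{\bP(I_t=\iota)}\le\sum_\iota\max_{\mathsf w}\bP(W=\mathsf w,I_t=\iota)\le\frac{|\bY|N}{q^{nd}}\le\frac12 .
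\]
So there is an index $i$ with $\bP(W(i)\ne\widetilde W(i))\ge1/(2d)$.

\emph{Step 2: A later bet on this register.} Set
\[
n'=\Big\lceil\frac{n+2+\mu}{\mu-1}\Big\rceil,\qquad k=t+n'd-i,\qquad \Delta=q^{-n-n'},\qquad h=\ell^{-(k-t)} .
\]
Since $k-t\ge(n'-1)d$ and $\mu(n'-1)\ge n+n'+2$, we have $h\le q^{-\mu(n'-1)}\le\Delta/4$.

Continue both copies from $I_t$ with the same fresh observations $Y_{t+1}^k$ and the same randomization of the controller. Given $I_t$, the future observations and actions are independent of $Y_0^t$. Hence each copy of $(Y_0^k,U_k)$ has the correct law, and the two copies share $U_k$. From the definitions,
\[
v_k(0)=v'+q^{-n'}W(i),\qquad \zeta_k=\zeta'+h\,\zeta_t,
\]
and the same holds in the second copy with the same $v'$ and $\zeta'$. Here $v'$ is a function of $A_{t+1}^k$. The variable $\zeta'$ is a function of $B_{t+1}^k$. It is uniform on $h\mathbb Z\cap[0,1)$ and independent of $(v',W,\widetilde W)$.

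\emph{Step 3: The threshold separates the copies.} Condition on $(v',W,\widetilde W)$ with $W(i)\ne\widetilde W(i)$. Let $v$ be the smaller of the two values of $v_k(0)$. The larger is at least $v+\Delta$. The interval $[v+\Delta/4,\,v+\Delta/2]\subset[0,1)$ contains at least $\lfloor\Delta/(4h)\rfloor\ge\Delta/(8h)$ points of $h\mathbb Z$, so it contains $\zeta'$ with probability at least $\Delta/8$. In that case both thresholds lie in $[v+\Delta/4,\,v+3\Delta/4]$. One copy then has $\Xi_k\le-\Delta/4$ and the other has $\Xi_k\ge\Delta/4$, so the common bet is wrong in one of them. Adding the contributions of the two copies,
\[
2\,\bE\big[|\Xi_k|\one\{U_k\Xi_k<0\}\big]\ge\frac1{2d}\cdot\frac\Delta8\cdot\frac\Delta4 .
\]
Since $\gamma^k\ge\gamma^{(n+n')d}=\Delta^\chi$, inequality \eqref{eq:regret} gives $\cV^\star-\cV^\pi\ge r_0c\,\Delta^{2+\chi}/(64d)$. Finally, $n+n'$ exceeds $n\mu/(\mu-1)$ by at most a constant depending on $\mu$, so (ii) follows from \eqref{eq:n}. \qed

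\begin{remark}[A version without resets]\label{rem:noreset}
Let $|\bY|\geq 4$, $2\le d<1/(2\epsilon_0)$, $q=\ell=2$ and $\lambda=2^{-1/d}$. Give every action the dynamics of a bet, and set $r\equiv0$. Since $1-\lambda^m\ge1/(2d)$, the entries of \eqref{eq:prod}, multiplied by $d+2$, lie in $[(1-\theta)/(2d),\,d+2]$. For small $\theta$, this interval is contained in $[\epsilon_0,1/\epsilon_0]$. Hence Condition M holds for any $\bar\mu$ with full support, with $\nu((y',s'),w)=\bar\mu(w)4^{-m}\one\{y'=y_m\}/(d+2)$ on blocks of used symbols. The policy $\pi^*=\bar\mu$ is optimal and satisfies Condition 1 of \cite{CHS} for every $\rho$. The proof of part (i) applies to every FSC, and gives $\einf^\pi\ge c_1N^{-(1+\chi)/d}$.
\end{remark}

\subsection{Proof of Proposition \ref{prop:had}}
Let $n$ be the least power of two with $n\ge8\log|\bY|$, so that $8\le n<16\log|\bY|$. Let $\mathsf H$ be an $n\times n$ Hadamard matrix. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. A greedy choice therefore gives row vectors $c_y\in\{\pm1\}^n$, $y\in\bY$, any two of which differ in at least $n/4$ coordinates. Thus $\sqrt n\le\|c_y-c_{y'}\|_2\le2\sqrt n$ for $y\ne y'$.

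Let $X_k=(Y_k,S_k)$ with $S_k\in\{1,\ldots,n\}\times\{\pm1\}$, and let $r\equiv0$, so that every FSC is optimal. Under every action, $Y_{k+1}$ is uniform and independent of the past. Given $Y_{k+1}=y$, the second component moves from $(i,\varsigma)$ to $(i',\varsigma')$ with probability
\[
\frac1{2n}\Big(1+\theta\varsigma'\big(c_y(i')+\varsigma\,\mathsf H(i,i')\big)\Big),\qquad\theta=\frac{1-\epsilon_0}2 .
\]
The factor in parentheses lies in $[\epsilon_0,2-\epsilon_0]\subset[\epsilon_0,1/\epsilon_0]$. Hence Condition M holds with $m_0=1$ and $\nu((y',s'),(u,y))=\bar\mu(u)\one\{y'=y\}/(2n|\bY|)$.

Let $p_k$ be the conditional law of $S_k$, and put $\phi_k(i)=p_k(i,1)-p_k(i,-1)$. Then
\[
\phi_k=\frac\theta n\big(c_{Y_k}+\phi_{k-1}\mathsf H\big).
\]
The map $\phi\mapsto\frac\theta n\phi\mathsf H$ multiplies Euclidean norms by $\varrho=\theta/\sqrt n<1/5$. Consider two histories with the same $I_0$ whose observations last differ at time $k-j\geq 1$. The distance between their vectors $\phi_k$ is at least
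\[
\frac\theta n\,\varrho^j\Big(\sqrt n-\frac{2\sqrt n\,\varrho}{1-\varrho}\Big)\ge\frac{\varrho^{j+1}}2\ge\frac{\varrho^k}2 .
\]
Their beliefs are therefore at total variation distance at least $\varrho^k/4$. Apply Lemma \ref{lem:count} with $W=Y_1^k$ and the least $k$ such that $|\bY|^k\ge2|\bY||\bZ|$. Every FSC has $\einf^\pi\ge(\gamma\varrho)^k/16$, so $\cE_{\rm inf}\ge\log|\bY|/\log(1/(\gamma\varrho))$. Let $\gamma\to1$ and use $\varrho^{-2}<64(1-\epsilon_0)^{-2}\log|\bY|$. \qed

\section{Memory Exponents: Proofs of Proposition \ref{prop:win} and Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:win}]
The laws $b_k$ and $b_0(\cdot,I_k)$ are obtained by filtering the same $n$ letters from two priors. The upper bound thus follows from Lemma \ref{lem:forget}.

For the lower bound, take the register model of Appendix \ref{app:model} with $d=1$, $q=\lfloor|\bY|/2\rfloor$, $\ell=2$ and $\lambda^m=1-3/K$. Then $\lambda\ge1/2$ and $(K-1)(\lambda^{-m}-1)=3(K-1)/(K-3)>3$, so Lemma \ref{lem:cond} applies. By Lemma \ref{lem:noreset}, $\pi^*$ never resets. At time $k=n+1$, the window filter starts from $\mathbf u$ at time $1$, while the true filter starts from $p_1$. By \eqref{eq:reg}, the probabilities that they assign to $\{S_k=0\}$ differ by
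\[
\lambda^n\big|p_1(0)-\tfrac13\big|=\lambda^n\big|\lambda\big(p_0(0)-\tfrac13\big)+c\,\alpha A_1\big| .
\]
The digit $A_1$ is uniform and independent of $I_0$, and at most one of its values makes this difference smaller than $\lambda^nc\alpha/2$. Hence $\einf^{\pi^*}\ge\gamma^{n+1}\lambda^nc\alpha/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:upper} gives $\cE_{\rm inf}\le D$ and $\cE_{\rm val}\le D$. Proposition \ref{prop:win}, with $\gamma\to1$ in the lower bound, and $K\ge16$ give
\[
\frac{KL}4\le\frac{L}{-\log(1-3/K)}\le\cE_{\rm win}\le\frac L{\log(1/\tau)}\le\frac{KL}2 .
\]
Letting $\gamma\to1$ in Theorem \ref{thm:lower} shows that, whenever \eqref{eq:param} holds,
\begin{equation}\label{eq:exp}
\cE_{\rm inf}\ge d,\qquad\cE_{\rm val}\ge\Big(1-\frac1\mu\Big)\frac d2 .
\end{equation}

Take $q=\ell=\lfloor\sqrt{|\bY|}\rfloor$ and $d=\max\{2,\lfloor D/12\rfloor\}$, so that $\mu=d\ge D/18$. Since $|\bU|\le|\bY|\le q^2+2q\le q^3$, we have $L\le6m\log q$. If $D\ge24$, then $q^{m/d}\ge e^{2L/D}$, and \eqref{eq:D} gives $(K-1)(q^{m/d}-1)>D\ge d+2$. If $D<24$, then $d=2$ and $(K-1)(q^{m/2}-1)\ge15(\sqrt2-1)>4$. So \eqref{eq:param} holds in both cases. By \eqref{eq:exp}, $\cE_{\rm inf}\ge D/18$ and $\cE_{\rm val}\ge d/4\ge D/72$. For $L\le K$, \eqref{eq:Dbounds} gives $D=\Theta(\sqrt{KL})$, which is the square-root law.

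For (a), take $q=\lfloor|\bY|/2\rfloor$, $\ell=2$ and $d=\lfloor\sqrt{(K-1)m\log q}\rfloor-1$. Then
\[
d+2<\frac{(d+1)^2}{d}\le\frac{(K-1)m\log q}d\le(K-1)(q^{m/d}-1).
\]
Since $m\log q\sim L$ and $L/K\to0$, \eqref{eq:Dbounds} gives $d\sim\sqrt{KL}\sim D$. Also, $\mu\ge d\log2/L\to\infty$. Now (a) follows from \eqref{eq:exp}.

For (b), combine Proposition \ref{prop:had} with $D\sim2L/\log L$ and $L\sim\log|\bY|$.
\end{proof}

\end{document}
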